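# Online Learning with Time-Varying Uncertain Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with uncertain feedback graphs, the learner is shown a nominal graph over $K$ experts, and each edge delivers an observation with a fixed probability of at least $\epsilon$. Earlier work allows either the graph to change over time or the probabilities to be unknown. This paper allows both, for $T$ graphs with independence number at most $\alpha$. Against an oblivious environment, the minimax regret is $\tilde\Theta(\sqrt{\alpha T/\epsilon})$, as if the probabilities were known. Against an adaptive environment it is $\tilde\Theta(\min\{T,(\alpha T)^{2/3}\})$, for fixed $\epsilon<1$, $\alpha\ge2$ and $K\ge(\alpha T)^{2/3}$. Thus adaptivity, which is harmless when the probabilities are known, changes the exponent of the regret when they are not. The upper bounds are obtained by minimax duality.

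## 1 Introduction

A learner who follows one of $K$ experts often learns the losses of some other experts too. Mannor and Shamir (2011) described these side observations by a directed *feedback graph*. When the graphs are revealed and contain all self-loops, the optimal regret over $T$ rounds is of order $\sqrt{\alpha T}$ up to logarithms, where $\alpha$ bounds their independence numbers (Alon et al., 2017). The number of experts enters only through a logarithm, which is what makes side observations valuable.

Ghari and Shen (2021) made the revealed graph merely *nominal*: its edge $(i,j)$ delivers an observation with a fixed probability $p_{ij}\ge\epsilon$. In their *informative* setting the probabilities are given, the graph may change in every round, and Exp3-IP has regret $\tilde{\mathcal O}(\sqrt{\alpha T/\epsilon})$. In their *uninformative* setting the probabilities are hidden, the graph is static, and the stated bounds grow polynomially with $K$. Esposito et al. (2022) obtained $\tilde{\mathcal O}(\sqrt{\alpha T/\epsilon})$ for hidden probabilities, again on a static graph.

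Results for changing graphs concern other models. Cohen et al. (2016) showed that side observations can be useless when the graphs are arbitrary and undisclosed. Kocák et al. (2016) let an unknown probability vary over time, but all edges share it. Zhang et al. (2024) let the graph depend on a context. They assume realizable losses, and their bound includes the regret of predicting the edges, which here would mean learning $K^2$ free parameters.

This paper asks what it costs not to know the probabilities when the nominal graph changes. A changing graph can route the observations of an expert through reliable edges when its loss is high and through unreliable ones when it is low. The observed losses are then biased, although no probability ever changes. The answer depends on whether the environment reacts to the learner. Up to logarithms, and for sufficiently many experts, the rates are as follows.

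| | Oblivious environment | Adaptive environment |
|---|---|---|
| Informative | $\sqrt{\alpha T/\epsilon}$ (known) | $\sqrt{\alpha T/\epsilon}$ (known) |
| Uninformative | $\sqrt{\alpha T/\epsilon}$ (Theorem 2) | $\min\{T,(\alpha T)^{2/3}\}$ for fixed $\epsilon<1$, $\alpha\ge 2$ (Theorems 3, 4) |

For feedback graphs, the rate $T^{2/3}$ is usually associated with missing self-loops (Alon et al., 2015). Here it appears even if $\alpha=2$, the learner always sees its own loss, and every edge works with probability at least $0.99$.

## 2 Problem Statement

Let $\mathcal V=[K]$ with $K\ge2$. The environment fixes probabilities $\{p_{ij}\}$, which are never disclosed. In round $t$ it selects a loss vector $\ell_t$ and reveals a directed graph $\mathcal G_t=(\mathcal V,\mathcal E_t)$. The learner chooses an expert $I_t$ and incurs $\ell_t(I_t)$. For each $j$ with $(I_t,j)\in\mathcal E_t$, it independently observes $(j,\ell_t(j))$ with probability $p_{I_tj}$.

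Write $\mathcal N^{\rm in}_{j,t}=\{i:(i,j)\in\mathcal E_t\}$. The independence number $\alpha(\mathcal G_t)$ is the largest size of a set with no edge between two distinct members. Three assumptions are used.

**(a1)** $\ell_t\in[0,1]^K$ for all $t$.

**(a2)** $p_{ij}\ge\epsilon>0$ for all $i,j$, and every $\mathcal G_t$ contains all self-loops.

**(a3)** $\alpha(\mathcal G_t)\le\alpha$ for all $t$, where $\alpha\in[K]$.

An *oblivious* environment fixes all pairs $(\mathcal G_t,\ell_t)$ in advance. An *adaptive* one selects $(\mathcal G_t,\ell_t)$ as a function of $I_1,\dots,I_{t-1}$. The regret is
$$\max_{j\in\mathcal V}\ \mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(j)\big).$$
Let $R^{\rm obl}$ and $R^{\rm ad}$ be its minimax values for a learner who knows $K,T,\alpha,\epsilon$. The analysis of Exp3-IP uses only conditional moments of its loss estimates, so the informative bound holds against both kinds of environment.

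Throughout, $L=\ln(2KT)$, a tilde hides powers of $L$, and $C$ is an absolute constant that may change from line to line.

Both upper bounds use a standard reduction to Bayesian regret (Bubeck et al., 2015; Lattimore and Szepesvári, 2019). An *instance* $\theta$ consists of an environment with losses in $\{0,1\}$ and a comparator $j^*\in\mathcal V$.

**Lemma 1.** *Fix either kind of environment. Suppose that for every finitely supported prior on instances, some learner satisfies $\mathbb E\sum_t(\ell_t(I_t)-\ell_t(j^*))\le r$. Then the minimax regret is at most $r$.*

Appendix A contains the proof, together with three tools used later.

## 3 Online Learning with Oblivious Nominal Feedback Graphs

Suppose first that the graphs do not depend on the learner. An example is a sensor network whose links are switched on by an external schedule, while the reliability of each link depends on unknown hardware.

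To remove the bias of an edge, the learner should try that edge several times. The number of trials between two successes estimates the inverse success probability, as in geometric resampling (Neu and Bartók, 2013). This raises two difficulties.

First, an edge may reappear after one round or after thousands, and different edges leaving one expert may behave differently. The algorithm therefore replays experts on all time scales at once. Assume $T=2^B$ with $B\ge1$, adding rounds of zero loss if necessary. A *block* is a dyadic subinterval of $[T]$ of length at least two, so each round lies in $B$ blocks. Each block has $N=\lceil24L^2\rceil$ *seats* for the experts it replays.

Second, if the sampling distribution depends on which experts are seated, a replayed expert is no longer a fair sample from it. The algorithm therefore divides the rounds among *layers* $g=0,\dots,B$, and each layer learns only from the layers below it. Round $t$ receives an independent label $g_t$, equal to $g$ with probability
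$$\rho_0=2^{-B},\qquad \rho_g=2^{g-1-B}\quad(1\le g\le B).$$
Let $\mathcal F^g_t$ be generated by:

- all labels and the graphs $\mathcal G_1,\dots,\mathcal G_t$;
- the thresholds (defined in Algorithm 1) of the layers below $g$;
- the picks, choices and observations of those layers before round $t$.

Layer $g$ uses the posterior
$$x^g_t(j)=\Pr(j^*=j\mid\mathcal F^g_t).\tag{1}$$

> **Algorithm 1** TS-LR: Thompson sampling with layered replay
>
> **Input:** a prior on instances.
>
> **Initialize:** draw the labels. For every layer $g$, block $D$ and expert $i$, draw an independent threshold $U^g_{D,i}$ uniformly from $(0,1]$. Each pair $(g,D)$ has $N$ empty seats.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Observe $\mathcal G_t$, set $g=g_t$, and compute $x_t^g$ via (1).
> 2. For each block $D\ni t$, expert $i$ is *on call* if $U^g_{D,i}\le x^g_t(i)$. Give the unseated experts on call, in index order, any remaining seats of $(g,D)$. Seats are never vacated.
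> 3. Pick a block $D\ni t$ and a seat of $(g,D)$ uniformly at random.
> 4. If this seat holds an expert currently on call for $D$, choose that expert. Otherwise draw $I_t\sim x^g_t$.
>
> **end for**

**Theorem 2.** *Under (a1)–(a3), for every finitely supported prior on oblivious instances, the Bayesian regret of TS-LR is at most $CL^6\sqrt{\alpha T/\epsilon}$. Consequently, for all $K$ and $T$,*
$$R^{\rm obl}\le CL^6\sqrt{\alpha T/\epsilon}.$$

The proof is in Appendix B. The reason no power of $K$ appears is that a posterior is a martingale, so $\mathbb E\sum_i\max_tx_t^g(i)\le1+\ln K$. This sum bounds the total weight of the edges into any one expert that ever have to be calibrated.

The rate is optimal up to logarithms. For a static graph with all self-loops, independence number $\alpha$ and edges of probability $\epsilon$, every learner has regret $\Omega(\sqrt{\alpha T/\epsilon})$ for large $T$ (Esposito et al., 2022).

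A doubling argument, given in Appendix C, removes the need to know $T$ and $\alpha$. It recovers the form of the Exp3-IP bound.

**Corollary 2.1.** *Under (a1) and (a2), there is a learner, knowing only $K$ and $\epsilon$, whose regret against every oblivious environment is at most*
$$CL^{13/2}\sqrt{\sum_{t=1}^T\alpha(\mathcal G_t)/\epsilon}.$$

**Comparison with Esposito et al. (2022).** Their algorithm also repeats experts, over blocks of a single length of order $\epsilon^{-1}\ln(KT)$. This relies on an edge being available throughout a block, which fails when the graph changes. Their guarantee also assumes that $T$ is at least of order $K^3/\epsilon$. On the other hand, their algorithm is explicit, needs neither the graph nor $\epsilon$, and covers graphs without self-loops.

## 4 Online Learning with Adaptive Nominal Feedback Graphs

Now let the environment react. In the sensor example, a group of links might be taken off the schedule as soon as it has been used. The learner then cannot try the same edge twice.

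### 4.1 Lower Bound

The construction arranges the experts in an affine plane and offers a few lines at a time. Playing on an offered line is costly, and the line is withdrawn after a single play. On its lines, one expert has a smaller mean loss than the others.

As in Cohen et al. (2016), this advantage is masked by correlating an edge with the loss it reports. Their adversary can redraw the edges in each round, whereas here all probabilities are fixed in advance. The plane makes this possible, because two points lie on only one line.

**Theorem 3.** *If $\alpha\ge2$, then*
$$R^{\rm ad}\ge\frac{1-\epsilon}{512}\,\min\{K,\ T,\ (\alpha T)^{2/3}\}.$$
*This holds even when $p_{ii}=1$ for every $i$.*

The proof is in Appendix D.

### 4.2 Posterior Sampling-based Approach

The matching upper bound needs no replay. Let $\mathcal F_t$ be generated by $\mathcal G_1,\dots,\mathcal G_t$ and all choices and observations before round $t$. Thompson sampling draws $I_t$ from $x_t(j)=\Pr(j^*=j\mid\mathcal F_t)$.

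**Theorem 4.** *Under (a1)–(a3), for every finitely supported prior on adaptive instances, the Bayesian regret of Thompson sampling is at most $C\epsilon^{-4/3}L^{5/3}(\alpha T)^{2/3}$. Consequently,*
$$R^{\rm ad}\le C\epsilon^{-4/3}L^{5/3}(\alpha T)^{2/3}.$$

The proof is in Appendix E. Together with the trivial bound $T$, the two theorems determine the rate.

**Corollary 4.1.** *Fix $\epsilon\in(0,1)$. If $\alpha\ge2$ and $K\ge\min\{T,(\alpha T)^{2/3}\}$, then $R^{\rm ad}=\tilde\Theta(\min\{T,(\alpha T)^{2/3}\})$.*

For example, take $\alpha=2$, $\epsilon=1/2$ and $K=\lceil T^{2/3}\rceil$. The regret is $\tilde{\mathcal O}(\sqrt T)$ if the probabilities are known or the environment is oblivious. It is $\tilde\Theta(T^{2/3})$ if neither holds.

**Comparison with earlier analyses of Thompson sampling.** Existing bounds for graph feedback (Liu et al., 2018; Bubeck and Sellke, 2019) use the information ratio of Russo and Van Roy (2016). They charge the regret of a round to the information it gives about $j^*$. In the construction of Theorem 3, side observations give no such information. The proof here instead bounds an importance-weighted martingale uniformly over the unknown probabilities.

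## 5 Conclusion

With time-varying nominal graphs, knowing the edge probabilities improves the worst-case regret by only logarithmic factors against an oblivious environment. Against an adaptive one, it improves the rate from $T^{2/3}$ to $\sqrt T$.

Three points remain open. The worst-case learners come from the minimax theorem and are not shown to be efficient. The dependence of the adaptive rate on $\epsilon$ is not determined. Finally, the adaptive bounds do not match when $K$ is much smaller than $\min\{T,(\alpha T)^{2/3}\}$.

## Appendix A. Proof of Lemma 1 and Auxiliary Lemmas

With binary losses there are finitely many deterministic learners. Each instance defines a bounded vector of expected regrets, indexed by these learners. Apply the minimax theorem to the simplex of learners and the convex hull of these vectors. It gives one randomized learner with regret at most $r$ on every instance.

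For losses in $[0,1]$, this learner replaces each observed loss by an independent Bernoulli variable with that mean. It then faces a mixture of binary environments of the same kind, and its expected regret against each expert is unchanged. ∎

The next three lemmas are standard in substance. Below, $e$ is the indicator vector of $j^*$, and $h^2(x,y)=\sum_j(\sqrt{x(j)}-\sqrt{y(j)})^2$.

**Lemma 5.** *Let $x_t=\mathbb E[e\mid\mathcal F_t]$ for any filtration, and let $Z=\sum_i\max_{t\le T}x_t(i)$.*

1. *$\mathbb E\langle x_t,v\rangle=\mathbb E\,v(j^*)$ for every bounded $\mathcal F_t$-measurable vector $v$.*
2. *$\mathbb EZ^k\le k!\,(1+\ln K)^k$ for every integer $k\ge1$.*
3. *$\sum_k\mathbb E\,h^2(x_{s_k},x_{s'_k})\le\ln K$ for fixed times $s_1\le s_1'\le s_2\le s_2'\le\cdots$.*

*Proof.* Part 1 is the tower rule.

For part 2, Doob's maximal inequality gives
$$\mathbb E\Big[\sum_i\max_{s\ge t}x_s(i)\,\Big|\,\mathcal F_t\Big]\le\sum_i\int_0^1\min\{1,x_t(i)/u\}\,du\le1+\ln K.$$
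Let $Z_t=\sum_i\max_{s\le t}x_s(i)$, $Z_0=0$ and $z_t=Z_t-Z_{t-1}$. The display implies $\mathbb E[\sum_{s\ge t}z_s\mid\mathcal F_t]\le1+\ln K$. As in Garsia (1973), write $Z^k\le k!\sum_{t_1\le\dots\le t_k}z_{t_1}\cdots z_{t_k}$ and sum out the indices from last to first.

For part 3, $h^2(x_s,x_{s'})\le\mathrm{KL}(x_{s'}\|x_s)$. The mean of this divergence is the drop in expected entropy from time $s$ to time $s'$. These drops total at most $\ln K$. ∎

The second lemma is a weighted Turán bound of the kind used by Alon et al. (2017).

**Lemma 6.** *Let $x$ be a distribution on $\mathcal V$ and $m(j)=x(\mathcal N^{\rm in}_{j,t})$. Under (a2) and (a3), for all $\tau,\gamma>0$,*
$$x\{j:m(j)\le\tau\}\le2\alpha\tau,\qquad\sum_j\frac{x(j)}{m(j)+\gamma}\le1+2\alpha\ln(1+1/\gamma).$$

*Proof.* Let $W\subseteq\{j:m(j)\le\tau\}$ have positive mass. Within $W$, the $x$-weighted averages of in-neighborhood mass and out-neighborhood mass are equal, and both are at most $\tau$. So for some $j\in W$, its neighbors in $W$, including $j$ itself, have total mass at most $2\tau$. Start from the whole set, remove such a neighborhood, and repeat. The selected vertices are independent, so no mass remains after $\alpha$ steps.

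The sum equals $\int_0^\infty x\{m\le\tau\}(\tau+\gamma)^{-2}d\tau$. Use the first bound for $\tau\le1$ and the bound $1$ for $\tau>1$. ∎

The third follows de la Peña et al. (2004) and Bercu and Touati (2008).

**Lemma 7.** *Let $\zeta_1,\dots,\zeta_n$ be bounded martingale differences, $W=\sum_t(\zeta_t^2+\mathbb E[\zeta_t^2\mid\text{past}])$, and $w>0$. With probability at least $1-\delta$,*
$$\Big(\sum_t\zeta_t\Big)^2\le(W+w)\big(2\ln(1/\delta)+\ln(1+W/w)\big).$$

*Proof.* Put $S=\sum_t\zeta_t$. Since $\exp(z-z^2/2)\le1+z+z^2/2$, we have $\mathbb E\exp(\lambda S-\lambda^2W/2)\le1$ for all real $\lambda$. Averaging over a centered Gaussian $\lambda$ of variance $1/w$ gives
$$\mathbb E\Big[\sqrt{w/(W+w)}\,\exp\big(S^2/(2W+2w)\big)\Big]\le1.$$
Markov's inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Assume $\alpha\le\epsilon T$, since otherwise the bound exceeds $T$.

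Give each layer its own independent thresholds, random picks and edge outcomes. Fix a layer $g$ and write
$$\mathcal T=\{t:g_t=g\},\qquad x_t=x^g_t,\qquad Z=\sum_i\max_tx_t(i).$$
Let $\mathcal C$ be generated by $\theta$, the labels, and all randomness of the layers below $g$. Because the environment is oblivious, **the entire sequences $\mathcal G_t$, $\ell_t$ and $x_t$ are $\mathcal C$-measurable, and the randomness of layer $g$ is independent of $\mathcal C$.**

### Step 1: The cost of replay

Given $\mathcal C$, the number of experts ever on call for a block is a sum of independent Bernoulli variables with mean at most $Z$. Put $\omega=2^{-N}$ if $Z\le N/6$, and $\omega=1$ otherwise. By Chernoff's bound, given $\mathcal C$ and its own threshold, an expert on call lacks a seat with probability at most $\omega$.

Lemma 5(2) gives $\mathbb E\exp(Z/(2+2\ln K))\le2$. Hence
$$\mathbb E\,\omega\le2^{-N}+2\exp\Big(-\frac N{12(1+\ln K)}\Big)\le\frac1T.$$

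For $t\in\mathcal T$, expert $i$ is chosen from a seat with conditional probability between $(1-\omega)x_t(i)/N$ and $x_t(i)/N$. So a fresh draw is made with probability at least $1-1/N$, and $\Pr(I_t=i\mid\mathcal C)\ge(1-\omega)x_t(i)$. It follows that
$$\mathbb E[\ell_t(I_t)\mid\mathcal C]\le\langle x_t,\ell_t\rangle+\omega.\tag{2}$$

### Step 2: Reduction to one layer

Define $R_g=\mathbb E\sum_{t=1}^T\langle x^g_t-e,\ell_t\rangle$. By induction on time, the data gathered before round $t$ do not depend on the labels of rounds $t,\dots,T$, and neither do the posteriors at time $t$. Thus $g_t$ is independent of $\langle x^{g'}_t-e,\ell_t\rangle$ for every $g'$. By (2), the Bayesian regret is at most $1+\sum_g\rho_gR_g$.

For $g<B$, write $y_t=x^{g+1}_t$. Let $y_{T+1}$ be the corresponding posterior after the last round, and set $y_{T+2}=e$. The remaining steps prove
$$\rho_gR_{g+1}=\mathbb E\sum_{t\in\mathcal T}\langle y_t-e,\ell_t\rangle\le C\big(L^6\sqrt{\rho_g}+L^5\big)\sqrt{\alpha T/\epsilon}.\tag{3}$$
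This suffices, because $\rho_0R_0\le1$, $\rho_{g+1}\le2\rho_g$, $\sum_g\sqrt{\rho_g}\le C$ and $B\le CL$.

### Step 3: Loss estimates

These estimates are used only in the analysis. Set
$$M=\lceil BNL/\epsilon\rceil,\qquad\gamma=(\alpha\epsilon T)^{-1/2},\qquad m_t(j)=x_t(\mathcal N^{\rm in}_{j,t}),\qquad v_t(j)=\frac{\mathbf 1\{t\in\mathcal T\}}{m_t(j)+\gamma}.$$
Lemmas 5(1) and 6 give
$$\mathbb E\sum_tv_t(j^*)=\mathbb E\sum_t\langle x_t,v_t\rangle\le3\alpha L\rho_gT.\tag{4}$$

For $u\in(0,1]$, the *opportunities* of $(i,u,j)$ are the rounds $t_1<t_2<\cdots$ of $\mathcal T$ in which $u\le x_t(i)$ and $(i,j)\in\mathcal E_t$. For $k>M$, *assign* $t_k$ to the smallest block containing both $t_{k-M}$ and $t_k$. Then $t_{k-M}$ lies in the left half of this block and $t_k$ in its right half. So the opportunities assigned to a block are among the first $M$ in its right half.

Fix $j$, a block $D$ and an expert $i$, and take $u=U^g_{D,i}$. An opportunity in $D$ is a *hit* if, in that round, the algorithm picks $D$ and the seat of $i$, and observes the loss of $j$. If $t=t_k$ is a hit and is assigned to $D$, define
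$$Q^D_t(j)=\min\{r\ge1:\ r=M\text{ or }t_{k-r}\text{ is a hit}\}.$$
If this happens for no $i$, put $Q^D_t(j)=0$. Finally, let
$$Q_t(j)=\sum_DQ^D_t(j),\qquad\hat\ell_t(j)=Q_t(j)\,v_t(j)\,\ell_t(j).$$
Both are $\mathcal F^{g+1}_{t+1}$-measurable.

For one seated expert, the index ranges $(k-Q^D_{t_k}(j),\,k]$ of its assigned hits are disjoint and lie within $2M$ consecutive indices. Hence
$$\sum_{t\in D}Q^D_t(j)\le2MN.\tag{5}$$

For $t\in\mathcal T$, write $\ell_t=\hat\ell_t+b_t+r_t$, where
$$b_t=\ell_t-\mathbb E[\hat\ell_t\mid\mathcal C],\qquad r_t=\mathbb E[\hat\ell_t\mid\mathcal C]-\hat\ell_t.$$
Put $b_t=r_t=0$ outside $\mathcal T$.

Since $\langle y_t-y_{t+1},\ell_t\rangle\le h(y_t,y_{t+1})$, Lemma 5(3) shows that replacing $y_t$ by $y_{t+1}$ in (3) costs at most $\sqrt{T\ln K}$. Also $\mathbb E\langle y_{t+1}-e,\hat\ell_t\rangle=0$ by Lemma 5(1). Therefore
$$\rho_gR_{g+1}\le\sqrt{T\ln K}+\mathbb E\sum_t\langle y_{t+1}-e,b_t\rangle+\mathbb E\sum_t\langle y_{t+1}-e,r_t\rangle.\tag{6}$$

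### Step 4: The bias

Condition on $\mathcal C$ and the thresholds. An expert receives a seat when first on call or never. If $i$ is seated, its opportunities in $D$ are hits independently with probability $s=p_{ij}/(BN)$.

An assigned opportunity has its $M$ predecessors in the same block. Its expected contribution to $Q_t(j)$ is therefore
$$s\sum_{r=1}^M(1-s)^{r-1}=1-(1-s)^M\in[1-1/T,\,1].$$

Let $f_t(j)$ be the sum over $i$ of the Lebesgue measure of those $u$ for which $t$ is among the first $M$ opportunities of $(i,u,j)$. It is $\mathcal F^g_t$-measurable, and $\sum_tf_t(j)\le MZ$.

For $t\in\mathcal T$, the pairs $(i,u)$ for which $t$ is an opportunity have total measure $m_t(j)$. Outside a part of measure $f_t(j)$, each pair assigns $t$ to exactly one block. Integrating over the thresholds gives
$$m_t(j)-f_t(j)-m_t(j)(\omega+1/T)\le\mathbb E[Q_t(j)\mid\mathcal C]\le m_t(j).\tag{7}$$
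Thus $0\le b_t(j)\le\gamma v_t(j)+f_t(j)/\gamma+\omega+1/T$. Drop the nonpositive term $-b_t(j^*)$ and apply (4) and Lemma 5(1,2):
$$\mathbb E\sum_t\langle y_{t+1}-e,b_t\rangle\le3\gamma\alpha LT+\frac{M(1+\ln K)}\gamma+2\le CL^5\sqrt{\alpha T/\epsilon}.\tag{8}$$

### Step 5: The fluctuations

The vectors $r_t$ are not martingale differences, and $y_t$ depends on them. We first bound their sums over all dyadic intervals.

Fix a dyadic interval $J$, possibly a single round, and an expert $j$. Put
$$r_J=\sum_{t\in J}r_t,\qquad Y_D=\sum_{t\in D\cap J}Q^D_t(j)v_t(j)\ell_t(j),\qquad\zeta_D=\mathbb E[Y_D\mid\mathcal C]-Y_D.$$
Then $r_J(j)=\sum_D\zeta_D$. Given $\mathcal C$, the variables $\zeta_D$ for blocks of one length are independent, because they involve disjoint thresholds and rounds.

By Cauchy–Schwarz and (5), $Y_D^2\le2MN\sum_{t\in D\cap J}Q^D_t(j)v_t(j)^2$. Using $Y_D\ge0$ and (7), we get
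$$\sum_D\big(\zeta_D^2+\mathbb E[\zeta_D^2\mid\mathcal C]\big)\le\sum_D\big(Y_D^2+\mathbb E[Y_D^2\mid\mathcal C]\big)\le2MN\sum_{t\in J}\big(Q_t(j)v_t(j)^2+v_t(j)\big).$$

All these quantities are bounded by a fixed power of $2KT$. Apply Lemma 7 with $w=1$ to each block length, and take a union bound over lengths, $J$ and $j$. Combine the $B$ lengths by Cauchy–Schwarz. With probability at least $1-\gamma/(MT)$, for all $J$ and $j$,
$$r_J(j)^2\le S_J(j):=CL^2\Big(L+MN\sum_{t\in J}\big(Q_t(j)v_t(j)^2+v_t(j)\big)\Big).\tag{9}$$
Since $|r_t(j)|\le M/\gamma$, the exceptional event contributes at most $2$ to (6). By (4) and (7), for each dyadic length $n$,
$$\sum_{|J|=n}\mathbb E\,S_J(j^*)\le C\big(L^9\rho_g\alpha T/\epsilon+L^3T\big).\tag{10}$$

Next we decompose the posterior over the same intervals. Let $\mathcal J$ consist of $[T]$ and all left halves of blocks. For a left half $J=(a,a+n]$, put $y_J=y_{a+n+1}$ and $y'_J=y_{a+2n+1}$. For $J=[T]$, put $y_J=y_{T+1}$ and $y'_J=y_{T+2}$.

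The right siblings of the left halves containing $t$ partition $(t,T]$. Hence $y_{t+1}-e=\sum_{J\in\mathcal J:\,t\in J}(y_J-y_J')$. On the event (9), Cauchy–Schwarz gives
$$\sum_t\langle y_{t+1}-e,r_t\rangle=\sum_{J\in\mathcal J}\langle y_J-y_J',r_J\rangle\le\sum_{J\in\mathcal J}h(y_J,y_J')\sqrt{2\langle y_J+y'_J,S_J\rangle}.$$

The vector $S_J$ is known to layer $g+1$ once $J$ has ended. So Lemma 5(1) gives $\mathbb E\langle y_J+y_J',S_J\rangle=2\,\mathbb E\,S_J(j^*)$. For the intervals of $\mathcal J$ of one length, Lemma 5(3) gives $\sum_J\mathbb E\,h^2(y_J,y_J')\le\ln K$. Apply Cauchy–Schwarz and (10) at each of the $B+1$ lengths:
$$\mathbb E\sum_t\langle y_{t+1}-e,r_t\rangle\le C\big(L^6\sqrt{\rho_g\alpha T/\epsilon}+L^3\sqrt T\big).$$
Together with (6) and (8), this proves (3). Lemma 1 then gives the bound on $R^{\rm obl}$. ∎

## Appendix C. Proof of Corollary 2.1

Place round $t$ in class $k=\lceil\log_2\alpha(\mathcal G_t)\rceil$, and let $T_k$ be the size of that class. Within each class, run the minimax learner of Theorem 2 with $\alpha=\min\{2^k,K\}$, restarting it with horizons $1,2,4,\dots$.

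Each run faces an oblivious environment. An unfinished run can be completed with zero losses. Hence class $k$ contributes at most $CL^6\sqrt{2^kT_k/\epsilon}$ to the regret against any expert. There are at most $CL$ classes, and $\sum_k2^kT_k\le2\sum_t\alpha(\mathcal G_t)$. Cauchy–Schwarz gives the claim. ∎

## Appendix D. Proof of Theorem 3

Let $H=\min\{K,T,(\alpha T)^{2/3}\}$. If $H<64$, give loss $0$ to a random expert and loss $1$ to the others in the first round, and zero losses afterwards. The regret is at least $1/2$, which suffices.

Otherwise let $n\ge8$ be the largest power of two with $n^2\le H$, and let $a=\min\{\alpha-1,n/4\}$. Since $n^2\le T$ and $n^3\le\alpha T$,
$$n^2>H/4,\qquad aT\ge n^3/4.\tag{11}$$
Identify the first $n^2$ experts with the points of the affine plane over the field with $n$ elements. It has $n+1$ directions, each consisting of $n$ disjoint lines of $n$ points.

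**Graphs.** In each round, at most $a$ parallel lines are *open*. The graph contains $(i,j)$ exactly in the following cases:

- $i\ge j$, and both lie on the same open line;
- $i\le j$, and neither lies on an open line.

All self-loops are present. The experts split into at most $a+1$ sets, and any two members of one set are adjacent. So (a3) holds.

Call a round a *probe* if the chosen expert lies on an open line. An expert is *fresh* until it is chosen in a probe. The environment runs $n/4$ stages. Each stage uses a new direction and ends after $n/2$ probes, so at most $n^2/8$ experts ever cease to be fresh.

At the start of a stage, a line in its direction is *eligible* if it has at least $n/2$ fresh points. At least $3n/4$ lines are eligible. In each round of the stage, the open lines are the first $a$ eligible lines not yet probed. These exist because $3n/4-n/2\ge a$. After the last stage, no line is open. The graphs depend only on past choices, and each line is probed at most once.

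**Losses and probabilities.** Put
$$\Delta=\frac{1-\epsilon}{4(1+\epsilon)}\ge\frac{1-\epsilon}8.$$
Before play begins, draw an independent pair $(y_{\lambda j},\pi_{\lambda j})$ for each line $\lambda$ and each $j\in\lambda$. The loss of $j$ is $y_{\lambda j}$ while $\lambda$ is open. An expert on no open line has loss $1/2+\Delta$.

For $i>j$ on $\lambda$, set $p_{ij}=\pi_{\lambda j}$. This is well defined because two points determine one line. All other probabilities, including the self-loops, equal $1$. The law of the pair depends on the type of $j$.

- For an *ordinary* $j$, $\pi_{\lambda j}=(1+\epsilon)/2$, and $y_{\lambda j}$ is Bernoulli with mean $1/(1+\epsilon)=1/2+2\Delta$.
- For a *special* $j$, the pair is $(1,1)$ or $(0,\epsilon)$ with equal probability, so its mean loss is $1/2$.

For either type, one trial of an edge $(i,j)$ with $i>j$ reveals loss $1$ with probability $1/2$, loss $0$ with probability $\epsilon/2$, and nothing otherwise.

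Let $\Pr_j$ be the law of the interaction when only the point $j$ is special, and $\Pr_0$ the law when no point is.

**Regret.** The variables of a line affect the observations only in the round when it is probed. So while the line is open, they are independent of the past observations and of the current choice.

Under $\Pr_j$, the conditional expected regret against $j$ in round $t$ is therefore $0$ if $I_t=j$. Otherwise it is $\Delta$ times
$$\kappa_{t,j}=\mathbf 1\{t\text{ is a probe}\}+\mathbf 1\{j\text{ is on an open line in round }t\}.$$
If $\kappa_{t,j}>0$ and $j$ is still fresh after round $t$, then $I_t\ne j$. Hence the expected regret is at least $\Delta\,\mathbb E_j\Gamma_j$, where
$$\Gamma_j=\sum_t\kappa_{t,j}\,\mathbf 1\{j\text{ is fresh after round }t\}.$$

The variable $\Gamma_j$ is determined by the choices up to and including the first probe that chooses $j$. All observations before that probe have the same conditional laws under $\Pr_j$ and $\Pr_0$. Thus $\mathbb E_j\Gamma_j=\mathbb E_0\Gamma_j$.

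Now consider any sequence of choices, and sum over the $n^2$ points.

- If all stages finish, there are $n^2/8$ probes, and at least $7n^2/8$ points stay fresh. So $\sum_j\Gamma_j\ge7n^4/64$.
- Otherwise $a$ lines are open in every round, and at least $an/2-1\ge an/4$ of their points are fresh after that round. By (11), $\sum_j\Gamma_j\ge anT/4\ge n^4/16$.

Therefore some $j$ has $\mathbb E_j\Gamma_j\ge n^2/16\ge H/64$. The law $\Pr_j$ arises from a mixture of adaptive environments satisfying (a1)–(a3). One of them forces regret at least $(1-\epsilon)H/512$. ∎

## Appendix E. Proof of Theorem 4

Assume $\epsilon\ge1/T$, since otherwise the bound exceeds $T$. Put
$$\gamma=\epsilon^{-4/3}L^{5/3}(\alpha T)^{-1/3},\qquad m_t(j)=x_t(\mathcal N^{\rm in}_{j,t}),\qquad q_t(j)=\sum_{i\in\mathcal N^{\rm in}_{j,t}}x_t(i)p_{ij}.$$
Let $\mu_i=\max_tx_t(i)$ and $Z=\sum_i\mu_i$.

The Bayesian regret equals $\mathbb E\sum_{t,j}(x_t(j)-e(j))\ell_t(j)$. For each $m\in\{1,\frac12,\frac14,\dots\}$ with $m>\gamma$, define
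$$\chi_t(j)=\mathbf 1\{m/2<m_t(j)\le m\},\qquad A_m=\mathbb E\sum_{t,j}\chi_t(j)\big(x_t(j)-e(j)\big)\ell_t(j).$$
Pairs $(t,j)$ in none of these classes have $m_t(j)\le\gamma$. By Lemma 6, the regret is at most
$$2\alpha\gamma T+\sum_mA_m.\tag{12}$$

Fix $m$. Let $O_t(j)$ indicate that $\ell_t(j)$ is observed, and put
$$\bar\ell_t(j)=\mathbb E[\ell_t(j)\mid\mathcal F_t,\,O_t(j)=1],\qquad\xi_t(j)=O_t(j)\big(\ell_t(j)-\bar\ell_t(j)\big).$$
Take $\bar\ell_t(j)=0$ if an observation is impossible. For fixed $j$, the $\xi_t(j)$ are martingale differences, with past $\mathcal H_t=\sigma(\mathcal F_t,O_t(j))$.

By Lemma 5(1), subtracting $\bar\ell_t(j)$ from $\ell_t(j)$ does not change $A_m$. Moreover $\mathbb E[O_t(j)\mid\theta,\mathcal F_t]=q_t(j)$. Hence
$$A_m=\mathbb E\sum_{t,j}\chi_t(j)\big(x_t(j)-e(j)\big)\frac{\xi_t(j)}{q_t(j)}.\tag{13}$$

The weights $1/q_t(j)$ depend on the hidden probabilities and need not be $\mathcal H_t$-measurable. The next lemma handles them by chaining over lists of updates, in the manner of Ben-David et al. (2009) and Rakhlin et al. (2015).

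**Lemma 8.** *Fix $j$. Let $c_t\in[0,1]$ be $\mathcal H_t$-measurable and vanish unless $\chi_t(j)O_t(j)=1$. With probability at least $1-(2KT)^{-5}$,*
$$\Big|\sum_t\frac{c_t\xi_t(j)}{q_t(j)}\Big|\le\frac{CL^{3/2}}{\epsilon^2m^{3/2}}\sqrt{Z\Big(K^{-2}+\sum_tc_t^2\Big)}.$$

*Proof.* In the Hilbert space of square-integrable functions on $\mathcal V\times[0,1]$, define
$$\phi_t(i,u)=\mathbf 1\{i\in\mathcal N^{\rm in}_{j,t},\ u\le x_t(i)\},\qquad\psi(i,u)=p_{ij}\mathbf 1\{u\le\mu_i\}.$$
Then $\langle\psi,\phi_t\rangle=q_t(j)$ and $\|\psi\|^2\le Z$. When $\chi_t(j)=1$, we also have $\|\phi_t\|^2\le m$ and $q_t(j)\in[\epsilon m/2,m]$.

*Approximation.* For $k\ge0$, let $\beta=2^{-k}$. Start from $w=0$ and go through the rounds with $\chi_t(j)=1$. While $|\langle\psi-w,\phi_t\rangle|>\beta m$, add $\pm\beta\phi_t$ to $w$, using the sign of that inner product. Each update lowers $\|\psi-w\|^2$ by at least $\beta^2m$. So there are at most $4^kZ/m$ updates.

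After the updates of round $t$, clip $\langle w,\phi_t\rangle$ to $[\epsilon m/2,m]$, and let $F^k_t$ be $m$ divided by the result. On these rounds,
$$|F^k_t-m/q_t(j)|\le4\cdot2^{-k}\epsilon^{-2}.\tag{14}$$
For $k=0$ there are no updates, and $F^0_t=2/\epsilon$. For $k\ge1$, (14) gives $|F^k_t-F^{k-1}_t|\le d_k:=12\cdot2^{-k}\epsilon^{-2}$.

*Union bound.* Record the updates as a list of pairs (round, sign). Any *fixed* list defines an $\mathcal F_t$-measurable process by the same formula, with $w$ equal to the sum of the listed updates up to round $t$. There are at most $(n+1)(2T)^n\le(4T)^n$ pairs of lists of total length $n$.

Let $k_*=\lceil\log_2T\rceil$. For each $1\le k\le k_*$ and each pair of lists, take the difference of the processes they define at scales $k$ and $k-1$. Divide it by $d_k$, clip it to $[-1,1]$, and multiply by $c_t\xi_t(j)$. This gives martingale differences bounded by $c_t$.

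Apply Lemma 7 to each such sequence, with parameter $K^{-2}$ and failure probability $(2KT)^{-5}(8T)^{-n}/(2k_*+2)$. Apply it also to $c_t\xi_t(j)$ itself, with $n=0$. The failure probabilities sum to at most $(2KT)^{-5}$. Outside the failure event, each sum has absolute value at most
$$C\sigma\sqrt{(n+1)L},\qquad\text{where }\sigma^2=K^{-2}+\sum_tc_t^2.$$

*Summing the scales.* For the lists actually produced, the last clipping has no effect when $c_t\ne0$, and $n+1\le3\cdot4^kZ/m$. Hence
$$\Big|\sum_tc_t\xi_t(j)\big(F^k_t-F^{k-1}_t\big)\Big|\le C\epsilon^{-2}\sigma\sqrt{LZ/m}.$$
The term with $F^0_t$ obeys the same bound. By (14), the remainder at scale $k_*$ is at most $4\epsilon^{-2}T^{-1}\sum_tc_t\le4\epsilon^{-2}\sigma$. Add these $k_*+2\le CL$ terms and divide by $m$. ∎

For every $j$, apply Lemma 8 twice: with $c_t=\chi_t(j)O_t(j)$, and with $c_t=\chi_t(j)O_t(j)x_t(j)$. Define
$$n_j=\sum_t\chi_t(j)O_t(j),\qquad n'_j=\sum_t\chi_t(j)O_t(j)x_t(j).$$
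The two values of $\sum_tc_t^2$ are at most $n_j$ and $\mu_jn_j'$. By Cauchy–Schwarz, $\sum_j\sqrt{\mu_jn_j'}\le\sqrt{Z\sum_jn_j'}$.

The sum inside (13) is at most $4T/(\epsilon m)$ in absolute value, so the failure events contribute at most $C$. Therefore
$$A_m\le C+\frac{CL^{3/2}}{\epsilon^2m^{3/2}}\ \mathbb E\Big[\sqrt{Z(n_{j^*}+1)}+Z\sqrt{\textstyle\sum_jn_j'}\Big].$$

Since $q_t(j)\le m$ whenever $\chi_t(j)=1$, Lemmas 5(1) and 6 show that both $\mathbb E\,n_{j^*}$ and $\mathbb E\sum_jn_j'$ are at most
$$m\,\mathbb E\sum_{t,j}x_t(j)\chi_t(j)\le2\alpha m^2T.$$
Also $\alpha m^2T\ge1$, and $\mathbb EZ^2\le CL^2$ by Lemma 5(2). Cauchy–Schwarz now gives
$$A_m\le C\epsilon^{-2}L^{5/2}\sqrt{\alpha T/m}.$$

Summing this geometric series in (12), the Bayesian regret is at most
$$2\alpha\gamma T+C\epsilon^{-2}L^{5/2}\sqrt{\alpha T/\gamma}\le C\epsilon^{-4/3}L^{5/3}(\alpha T)^{2/3}.$$
Lemma 1 gives the bound on $R^{\rm ad}$. ∎
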